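\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Redundancy of Data Compression Based Classification for Blocks of I.I.D. Signal Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how efficient data compression based classification can be when it is applied to blocks of $n$ signal samples. We consider a known real-valued i.i.d. source with a density, finite variance and finite differential entropy. The number of classes and their covariance matrices are unrestricted. We prove that the least redundancy per block is $\frac12\ln n+O(1)$ nats for every such source that is not Gaussian, where the bounded term depends on the source. For finite Gaussian mixtures, $e^{nR}$ classes suffice if $R$ exceeds the mutual information between a sample and its component. This threshold is sharp when the components have equal variances.
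\end{abstract}

\section{Introduction}

In this paper, we study signal classification by data compression. Each observation is assigned to a class. It is then described by its class label, followed by a codeword designed for a Gaussian model of that class. The classification is chosen so that the description is as short as possible. The excess of the description length over the source entropy is called the redundancy.

This method was proposed by Ma in \cite{ma09} and analyzed in \cite{ma10} for a scalar mixture of two Gaussian sources. The analysis bounds the limiting divergence between the true and the estimated models by the entropy of the mixing weights. The bound does not decrease as more samples are observed. The objective function is equivalent to the classification likelihood of Symons \cite{symons} and to the cost in cross-entropy clustering \cite{tabor}. Estimates of this type have long been known to be biased \cite{bryant}.

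In source coding, the usual remedy for a fixed loss per sample is to code blocks. We therefore ask the following question. \emph{If blocks of $n$ samples are classified, with as many classes as we like, how much redundancy remains?} For a Gaussian source the answer is zero. We are not aware of an earlier treatment of other sources.

The closest results that we know concern lossy coding and channel simulation. A term $\frac12\ln n$ appears in the redundancy of lossy codes with a single-letter distortion measure \cite{zhang}. Sriramu and Wagner \cite{sriramu} showed that $n$ uses of a nonsingular memoryless channel can be simulated with redundancy $(\frac12+o(1))\ln n$, and proved a converse for certain discrete channels. Flamich, Sriramu and Wagner \cite{flamich} extended the converse to general alphabets, assuming that the information density has finite variance. In these works the channel or the distortion measure is fixed, and the log-likelihood ratio is a sum of independent terms. Their converses do not apply to our problem, because the classifier chooses its own models. Each class may have a full covariance matrix, which may depend on $n$ and be arbitrarily ill conditioned.

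We show that this freedom saves at most a constant. For every non-Gaussian i.i.d. source with a density, finite variance and finite differential entropy, the least redundancy per block is $\frac12\ln n+O(1)$. The main contribution is the lower bound. It rests on an anti-concentration inequality that is uniform over all Gaussian models and needs no smoothness of the source density. The same inequality gives a converse for simulating channels with arbitrary memory and Gaussian posteriors. We also find the exponential growth rate of the number of classes needed for Gaussian mixtures with equal variances.

Our discussion concerns the objective function evaluated under the true source distribution. We do not study how many blocks are needed to learn a good classification, or the cost of computing it.

Notation: logarithms are natural. We write $H$ for discrete or differential entropy, $D(\cdot\|\cdot)$ for information divergence, and $I(\cdot\,;\cdot)$ for mutual information. For $S\subset\{1,\ldots,n\}$, $\R^S$ is the span of the coordinate vectors $e_j$, $j\in S$. The Hilbert--Schmidt norm is $\|\cdot\|$. The constant $C$ may change from line to line. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on the source.

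Section \ref{sec_block} defines the block classification problem. Section \ref{sec_anti} proves the anti-concentration inequality, and Section \ref{sec_red} uses it to find the redundancy. Section \ref{sec_number} treats the number of classes. Section \ref{sec_conc} concludes.

\section{Block Signal Classification}
\label{sec_block}

Let $X=(X_1,\ldots,X_n)$ consist of i.i.d. real samples with density $f$, and put $f_n(x)=\prod_j f(x_j)$. We assume that the variance and $H(f)$ are finite.

A classification into $J$ classes is given by Borel membership functions $m_i:\R^n\to[0,1]$ with $\sum_{i=1}^J m_i=1$. It is \emph{hard} if they take only the values $0$ and $1$. Let $K$ be the label, so that $\PP(K=i|X)=m_i(X)$. Let $\alpha_i=\PP(K=i)$, and discard the classes with $\alpha_i=0$. Let $p_i$ be the density of $X$ given $K=i$, with mean $\mu_i$ and covariance matrix $\Sigma_i$. The objective function is
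\begin{align}
G=\exp\left(2H(\alpha_1,\ldots,\alpha_J)\right)\prod_{i=1}^J(\det\Sigma_i)^{\alpha_i}.
\end{align}
For $n=1$, this is the objective of \cite{ma09,ma10}, with expectations in place of sample averages.

Let $g_i$ be the Gaussian density with parameters $\mu_i,\Sigma_i$. The \emph{redundancy} of the classification is
\begin{align}
\label{eq_r}
r&=\tfrac12\ln\left((2\pi e)^nG\right)-nH(f)\notag\\
&=\E\ln\frac{f_n(X)}{\alpha_Kg_K(X)}.
\end{align}
We write $r_n(J)$ for the infimum of $r$ over classifications with at most $J$ classes, and $r_n=\inf_J r_n(J)$.

If $(\alpha_i)$ and $(g_i)$ are replaced by another probability vector $(\alpha_i')$ and other Gaussian densities $(g_i')$, the expectation in Eq. \ref{eq_r} increases by $D(\alpha\|\alpha')+\sum_i\alpha_iD(g_i\|g_i')$. Any such choice therefore gives an upper bound on $r$. Also, $\alpha_ip_i=m_if_n\le f_n$ implies
\begin{align}
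\label{eq_classes}
r\ge\sum_i\alpha_iD(p_i\|g_i)\ge0.
\end{align}
The first inequality is an equality for hard classifications.

\section{Anti-Concentration of Likelihood Ratios}
\label{sec_anti}

A small redundancy requires that $g_i/f_n$ be nearly constant on a set that carries much of the mass of $g_i$. In this section, we show that this cannot happen on typical blocks.

We use the following restricted invertibility theorem of Naor and Youssef \cite[Theorem 9]{naor}. There is an absolute constant $C_0$ with this property. If each of $m$ vectors in a Euclidean space is at distance at least $1$ from the span of the others, and $1\le k<m$, then some $m-k$ of them have a Gram matrix whose eigenvalues are all at least $k/(C_0m)$.

\begin{lemma}
\label{lem_ri}
Let $w_1,\ldots,w_m$ be linearly independent unit vectors, and $1\le k<m$. We can select $k$ of them so that the following holds. If $\Pi$ is the orthogonal projection onto their span, then the Gram matrix of the remaining vectors $w_j-\Pi w_j$ has operator norm at most $C_0m/k$.
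\end{lemma}
\begin{proof}
Let $(a_j)$ be the dual basis of $(w_j)$ in its span. Each $a_j$ is at distance $1/|w_j|=1$ from the span of the others. Let $\sigma$ be the set of $m-k$ indices given by the cited theorem, and select the $w_j$ with $j\notin\sigma$. Then $(w_j-\Pi w_j)_{j\in\sigma}$ and $(a_j)_{j\in\sigma}$ are dual bases of the same subspace. Their Gram matrices are inverses of each other.
\end{proof}

The next lemma describes the position of the coordinate subspaces under an arbitrary inner product.

\begin{lemma}
\label{lem_geo}
There are absolute constants $\delta,c_0>0$ with the following property. Let $n\ge800$, give $\R^n$ any inner product, and let $\Pi_S$ be the orthogonal projection onto $\R^S$. Then at least one of the following holds.

(i) $\tr(\Pi_S\Pi_{S^c})\ge\delta n$ for some $S$.

(ii) There are disjoint index sets $A,B,M$ with $|M|\ge n/10$, and vectors $u_j\in\R^{A\cup\{j\}}$, $v_j\in\R^{B\cup\{j\}}$, $j\in M$, such that $\langle u_j,v_j\rangle\ge c_0$ and, for all $x$,
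\begin{align}
\label{eq_bessel}
\sum_j\langle u_j,x\rangle^2\le\frac{|x|^2}{2},\qquad
\sum_j\langle v_j,x\rangle^2\le\frac{|x|^2}{2}.
\end{align}
\end{lemma}
\begin{proof}
Take $\delta=10^{-5}$ and assume that (i) fails. Write
\begin{align}
e_j-\Pi_{S\setminus\{j\}}e_j=d_j(S)w_j(S),
\end{align}
where $d_j(S)>0$ and $|w_j(S)|=1$. The projection onto $w_j(S)$ is $P_j(S)=\Pi_{S\cup\{j\}}-\Pi_{S\setminus\{j\}}$. If $S\subset S'$, then $\langle w_j(S),w_j(S')\rangle=d_j(S')/d_j(S)\le1$. Hence, for $S\subset S'\subset S''$,
\begin{align}
\label{eq_nested}
|w_j(S)-w_j(S')|^2&\le2\left(1-\frac{d_j(S'')^2}{d_j(S)^2}\right)\notag\\
&=\|P_j(S)-P_j(S'')\|^2.
\end{align}

Let $\omega_1,\ldots,\omega_n$ be independent and uniform on $(0,1)$. Let $A_0,B_0,M_0$ be the sets of $j$ with $\omega_j$ in $(0,\frac14]$, $(\frac14,\frac12]$, $(\frac12,\frac34]$ respectively, and let $T$ be their union. For $0\le x\le\frac14$ and $S\in\{A_0,T\}$, define
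\begin{align}
Q_x&=\{j:\omega_j\le x\mbox{ or }\omega_j>\tfrac34+x\},\notag\\
\Phi_S(x)&=\E\tr(\Pi_{Q_x}\Pi_S).
\end{align}
Since $Q_0=T^c$ and $S\subset T$, we have $\Phi_S(0)\le\delta n$. Since $Q_{1/4}=A_0\subset S$, we have $\Phi_S(\frac14)=n/4$.

The pairs $(1_{j\in Q_x},1_{j\in S})$ are independent over $j$. The probabilities of the values $(1,1)$ and $(0,0)$ have derivative $1$ in $x$, and those of $(1,0)$ and $(0,1)$ have derivative $-1$. As in the Margulis--Russo formula, the product rule gives
\begin{align}
\Phi_S'(x)&=\sum_j\E\tr\left(P_j(Q_x)P_j(S)\right)\notag\\
&=n-\frac12\sum_j\E\|P_j(Q_x)-P_j(S)\|^2.
\end{align}
Therefore, for both choices of $S$,
\begin{align}
\int_0^{1/4}\sum_j\E\|P_j(Q_x)-P_j(S)\|^2dx\le2\delta n.
\end{align}
The triangle inequality now yields
\begin{align}
\label{eq_stable}
\sum_j\E\|P_j(A_0)-P_j(T)\|^2\le32\delta n.
\end{align}
By symmetry, the same bound holds for $B_0$.

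The vectors $o_j=w_j(\{l:\omega_l<\omega_j\})$ are orthonormal, because they come from the Gram--Schmidt process. Put
\begin{align}
\Delta=\sum_{j\in M_0}\left(|w_j(A_0)-o_j|^2+|w_j(B_0)-o_j|^2\right).
\end{align}
For $j\in M_0$, the set $\{l:\omega_l<\omega_j\}$ lies between $A_0\cup B_0$ and $T$. Eqs. \ref{eq_nested} and \ref{eq_stable} thus give $\E\Delta\le64\delta n$. Since $\E|M_0|=n/4$, we can fix an outcome with $|M_0|-16\Delta\ge n/5$.

Let $k=\lfloor n/400\rfloor\ge n/800$. Apply Lemma \ref{lem_ri} to the linearly independent vectors $w_j(A_0)$, $j\in M_0$. Let $A_1$ be the selected index set, and $u_j=w_j(A_0)-\Pi w_j(A_0)$ the remaining vectors. Apply it again to $w_j(B_0)$, $j\in M_0\setminus A_1$, to obtain $B_1$ and vectors $v_j$. With $A=A_0\cup A_1$ and $B=B_0\cup B_1$, these vectors have the required supports. Both Gram matrices have operator norm at most $800C_0$.

By orthogonality,
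\begin{align}
|u_j-o_j|^2\le|w_j(A_0)-o_j|^2+|\Pi o_j|^2,
\end{align}
and $\sum_j|\Pi o_j|^2\le k$. The same argument applies to $v_j$. So the sum of $|u_j-o_j|^2+|v_j-o_j|^2$ over $M_0\setminus(A_1\cup B_1)$ is at most $\Delta+2k$. Let $M$ consist of the indices whose term in this sum is at most $1/16$. Then
\begin{align}
|M|\ge|M_0|-2k-16(\Delta+2k)\ge n/10.
\end{align}
For $j\in M$, we have $|u_j|\le1$, and hence
\begin{align}
\langle u_j,v_j\rangle\ge1-|u_j-o_j|-|v_j-o_j|\ge\tfrac12.
\end{align}
Dividing all $u_j,v_j$ by $\sqrt{1600C_0}$ gives (ii).
\end{proof}

The non-Gaussianity of the source enters through the following scalar lemma.

\begin{lemma}
\label{lem_scalar}
Let $V:\R\to\R$ be a Borel function that is not almost everywhere (a.e.) equal to a polynomial of degree at most two. Let $\mathcal E$ be a compact set such that the restriction of $V$ to $\mathcal E$ is continuous. Let $\eta$ be standard Gaussian.

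There is $d_0>0$ such that, for every $\beta\in(0,1)$, there is $c\in(0,1)$ with the following property. Suppose that real numbers $\lambda,d,x,s$ satisfy
\begin{align}
&\beta\le|\lambda|\le1/\beta,\label{cond_a}\\
&|d-kd_0|\ge\beta\ \mbox{ for all integers }k\ne0,\label{cond_b}\\
&\PP(x+s\eta\in\mathcal E,\ x+d+s\eta\in\mathcal E)\ge1/2.\label{cond_c}
\end{align}
Then $W=\lambda\eta+V(x+d+s\eta)-V(x+s\eta)$ satisfies
\begin{align}
|\E e^{\ii tW}|\le e^{-ct^2}\quad\mbox{for }|t|\le c.
\end{align}
\end{lemma}
\begin{proof}
We use a standard consequence of Lusin's theorem: the map $(x,s)\mapsto V(x+s\eta)$ is continuous in probability at every point with $s\ne0$.

Let $\Lambda$ be the set of $d$ for which $V(x+d)-V(x)$ is a.e. equal to an affine function $a(d)x+b(d)$. This set is a subgroup of $\R$. By the above continuity, it is closed, and $a,b$ are continuous on it.

Suppose that $\Lambda=\R$. By Fubini's theorem, there is $x_0$ with $V(x_0+d)=V(x_0)+a(d)x_0+b(d)$ for a.e. $d$. So $V$ has a continuous version, for which the identity holds for all $x$ and $d$. Then $a$ is additive, and $a(d)=a(1)d$. The increments of $V(x)-a(1)x^2/2$ do not depend on $x$, so this continuous function is affine. This contradicts the assumption on $V$. Hence $\Lambda\subset d_0\mathbb Z$ for some $d_0>0$.

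Let $W'$ be defined like $W$ from an independent copy $\eta'$. We claim that there is $\epsilon\in(0,1)$ such that Eqs. \ref{cond_a}--\ref{cond_c} imply
\begin{align}
\label{eq_spread}
\PP(\epsilon<|W-W'|<1/\epsilon)>\epsilon.
\end{align}
The claim proves the lemma, since for $|t|\le\epsilon$ it gives
\begin{align}
1-|\E e^{\ii tW}|^2=\E\left[1-\cos(t(W-W'))\right]\ge\frac{\epsilon^3t^2}{4}.
\end{align}

If the claim is false, choose $(\lambda_l,d_l,x_l,s_l)$ satisfying Eqs. \ref{cond_a}--\ref{cond_c} for which Eq. \ref{eq_spread} fails with $\epsilon=1/l$. Eq. \ref{cond_c} bounds $|s_l|$ and places $x_l$ and $x_l+d_l$ in the convex hull of $\mathcal E$. We may thus assume that the parameters converge to some $(\lambda,d,x,s)$.

If $s\ne0$, then $W_l$ converges in probability to the variable $W$ with the limiting parameters. By Eq. \ref{cond_b}, either $d=0$ and $W=\lambda\eta$, or $d\notin\Lambda$. In both cases $W$ is not almost surely constant, so it satisfies Eq. \ref{eq_spread} for some $\epsilon$. The event is defined by strict inequalities, so $W_l$ satisfies it with the same $\epsilon$ for all large $l$. This is a contradiction.

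If $s=0$, let $\mathcal H_l$ be the set of $h\in[-2,2]$ for which $x_l+s_lh$ and $x_l+d_l+s_lh$ both lie in $\mathcal E$. Then $\PP(\eta\in\mathcal H_l)\ge0.45$, while $\PP(|\eta-\eta'|<0.1)\le0.06$. So with probability at least $0.1$, we have $\eta,\eta'\in\mathcal H_l$ and $|\eta-\eta'|\ge0.1$. On this event, uniform continuity on $\mathcal E$ gives $W_l-W_l'=\lambda_l(\eta-\eta')+o(1)$ uniformly. Thus $\beta/20<|W_l-W_l'|<5/\beta$ for large $l$, which is again a contradiction.
\end{proof}

\begin{theorem}
\label{thm_anti}
Let $f$ be a non-Gaussian density on $\R$. There are sets $\mathcal T_n\subset\{f_n>0\}$ with $\PP(X\notin\mathcal T_n)\le C/n$ such that, for every Gaussian vector $Y$ in $\R^n$ with a density $g$, and every real $a$,
\begin{align}
\PP\left(Y\in\mathcal T_n,\ a\le\ln\frac{g(Y)}{f_n(Y)}\le a+1\right)\le\frac{C}{\sqrt n}.
\end{align}
The constant $C$ depends only on $f$.
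\end{theorem}
\begin{proof}
We may assume that $n\ge800$, and that $f$ is Borel and finite. Put $V=-\ln f$ where $f>0$. Where $f=0$, let $V$ be the constant $0$ or the constant $1$, chosen so that $V$ is not a.e. a polynomial of degree at most two. If $f>0$ a.e., either choice works, because $f$ is not Gaussian. Otherwise the two candidates agree on a set of positive measure and differ on another, so they cannot both be a.e. polynomials.

Let $\kappa=1/800$. By Lusin's theorem, there is a compact set $\mathcal E$ with $\PP(X_1\notin\mathcal E)\le\kappa/2$, such that the restriction of $V$ to $\mathcal E$ is continuous. Let $\mathcal T_n$ consist of the points with $f_n>0$ that have at most $\kappa n$ coordinates outside $\mathcal E$. Chebyshev's inequality gives $\PP(X\notin\mathcal T_n)\le C/n$.

Let $Y$ have mean $\mu$ and covariance $\Sigma$, and use the inner product $\langle x,y\rangle=x^{\top}\Sigma^{-1}y$. Then $Y-\mu$ is a standard Gaussian vector. On $\mathcal T_n$, the function $\ln(g/f_n)$ differs by a constant from
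\begin{align}
F(y)=-\tfrac12|y-\mu|^2+\sum_{j=1}^nV(y_j).
\end{align}

Apply Lemma \ref{lem_geo}. In case (ii), take the vectors $u_j,v_j$ that it provides. In case (i), let $(\sqrt2u_j)$ and $(\sqrt2v_k)$ be orthonormal bases of $\R^S$ and $\R^{S^c}$. Eq. \ref{eq_bessel} holds in both cases. We can therefore realize $Y$ as
\begin{align}
Y=Y^0+\sum_j\eta_ju_j+\sum_k\zeta_kv_k,
\end{align}
where $Y^0$ is a possibly degenerate Gaussian vector, the $\eta_j,\zeta_k$ are standard Gaussian, and all are independent. We condition on $Y^0=y$ and prove the bound uniformly in $y$.

Write $F(\eta,\zeta)$ for $F(Y)$, and let $\chi(t)$ be its characteristic function. Esseen's inequality \cite{esseen} states that, for $0<c\le1$ and an absolute constant $C_1$,
\begin{align}
\sup_a\PP(a\le F\le a+1)\le\frac{C_1}{c}\int_{-c}^c|\chi(t)|dt.
\end{align}
It is thus sufficient to find $c,c'>0$, depending only on $f$, with
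\begin{align}
\label{eq_goal}
|\chi(t)|^2\le e^{-c'nt^2}+C/n\quad\mbox{for }|t|\le c.
\end{align}

We use the symmetrization method of G\"otze \cite{gotze}. Let $\zeta'$ be an independent copy of $\zeta$. By the Cauchy--Schwarz inequality,
\begin{align}
\label{eq_decouple}
|\chi(t)|^2&\le\E_\eta\left|\E_\zeta e^{\ii tF(\eta,\zeta)}\right|^2\notag\\
&\le\E_{\zeta,\zeta'}\left|\E_\eta e^{\ii t(F(\eta,\zeta)-F(\eta,\zeta'))}\right|.
\end{align}
Terms of $F(\eta,\zeta)-F(\eta,\zeta')$ that do not involve $\eta$ have no effect on the last expression. Let $\Theta$ be the matrix with entries $\langle u_j,v_k\rangle$. Its operator norm is at most $1/2$ by Eq. \ref{eq_bessel}. Up to terms free of $\eta$, the quadratic part of $F$ contributes $\sum_j\lambda_j\eta_j$ to the difference, where $\lambda=-\Theta(\zeta-\zeta')$.

\emph{Case (i).} The coordinates of $Y$ in $S$ do not involve $\zeta$, so their $V$ terms cancel. The other coordinates do not involve $\eta$. The singular values $\rho_l$ of $\Theta$ satisfy $\sum_l\rho_l^2=\tr(\Pi_S\Pi_{S^c})/4\ge\delta n/4$. For $|t|\le1$,
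\begin{align}
|\chi(t)|^2&\le\E e^{-t^2\sum_j\lambda_j^2/2}=\prod_l(1+2t^2\rho_l^2)^{-1/2}\notag\\
&\le e^{-\delta nt^2/8},
\end{align}
because $\ln(1+z)\ge z/2$ on $[0,1]$. This proves Eq. \ref{eq_goal}.

\emph{Case (ii).} For $j\in M$, the supports of the vectors give
\begin{align}
Y_j=y_j+s_j\eta_j+s_j'\zeta_j
\end{align}
for some numbers $s_j,s_j'$. In particular, these coordinates are independent. Let $q_j=\PP(Y_j\notin\mathcal E)$. If $\sum_{j\in M}q_j>2\kappa n$, Chebyshev's inequality gives $\PP(Y\in\mathcal T_n)\le C/n$, and the required bound holds for this $y$. So assume that $\sum_{j\in M}q_j\le2\kappa n$.

The coordinates in $A$ do not involve $\zeta$, and those outside $A\cup M$ do not involve $\eta$. Up to terms free of $\eta$, the difference in Eq. \ref{eq_decouple} is therefore $\sum_{j\in M}W_j$, where
\begin{align}
W_j&=\lambda_j\eta_j+V(x_j+d_j+s_j\eta_j)-V(x_j+s_j\eta_j),\notag\\
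x_j&=y_j+s_j'\zeta_j',\qquad d_j=s_j'(\zeta_j-\zeta_j').
\end{align}
Given $(\zeta,\zeta')$, the $W_j$ are independent. We count the indices that violate each condition of Lemma \ref{lem_scalar}, for a small $\beta$ depending only on $f$.

For Eq. \ref{cond_a}, fix a Lipschitz function $\psi:\R\to[0,1]$ that equals $1$ where the condition fails and $0$ where $2\beta\le|\lambda|\le1/(2\beta)$. The number of violations is at most $N_1=\sum_j\psi(\lambda_j)$. Each $\lambda_j$ is centered Gaussian with variance in $[2c_0^2,\frac12]$. Hence $\E N_1\le|M|/10$ for small $\beta$. As a function of $(\zeta,\zeta')$, $N_1$ is Lipschitz with constant $O(\sqrt n)$. Its variance is $O(n)$ by the Gaussian Poincar\'e inequality.

Let $N_2$ count the violations of Eq. \ref{cond_b}. Either $d_j=0$, or $|d_j|$ has a decreasing density. Let $\beta<d_0/2$, and compare each interval $(kd_0-\beta,kd_0+\beta)$, $k\ge1$, with $[(k-1)d_0,kd_0-\beta]$. This shows that a violation has probability at most $4\beta/d_0$. Hence $\E N_2\le|M|/10$ for small $\beta$.

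Let $N_3$ count the violations of Eq. \ref{cond_c}. Each of the two points in that condition has the law of $Y_j$. By Markov's inequality, a violation has probability at most $4q_j$. Hence $\E N_3\le8\kappa n\le|M|/10$.

Both $N_2$ and $N_3$ are sums of independent indicators, so their variances are at most $n$. By Chebyshev's inequality, $N_1+N_2+N_3\le|M|/2$ with probability at least $1-C/n$. On this event, Lemma \ref{lem_scalar} applies to at least $n/20$ of the $W_j$. Eq. \ref{eq_decouple} then gives Eq. \ref{eq_goal} with $c'=c/20$.
\end{proof}

\begin{remark}
If $\Sigma$ has even one very small eigenvalue, it may be impossible to perturb the coordinates of $Y$ independently by any useful amount. The coordinates in $A$ and $B$ compensate for the perturbations in $M$, and symmetrization then removes them. Two coordinate sets are eliminated by the Cauchy--Schwarz inequality in a similar way in the analysis of linear secret sharing in \cite{benhamouda}.
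\end{remark}

\section{Redundancy of Block Classification}
\label{sec_red}

We first turn Theorem \ref{thm_anti} into a lower bound. The step is a change of measure, as in the converse of \cite{flamich}.

\begin{lemma}
\label{lem_lower}
Let $f$ be non-Gaussian. Let $K$ be any countably valued random variable, jointly distributed with $X$. Let $(\alpha_i)$ be any probability vector and $(g_i)$ any Gaussian densities. Then $L=\ln\left(f_n(X)/(\alpha_Kg_K(X))\right)$ satisfies
\begin{align}
\E L\ge\tfrac12\ln n-C.
\end{align}
\end{lemma}
\begin{proof}
For real $b$, let $\mathcal A_{i,b}$ be the subset of $\mathcal T_n$ on which $b-1\le\ln(f_n/(\alpha_ig_i))\le b$. Then
\begin{align}
&\PP(X\in\mathcal T_n,\ b-1\le L\le b)\le\sum_i\int_{\mathcal A_{i,b}}f_n\notag\\
&\qquad\stackrel{(a)}{\le}e^b\sum_i\alpha_i\int_{\mathcal A_{i,b}}g_i\stackrel{(b)}{\le}\frac{Ce^b}{\sqrt n},
\end{align}
where (a) is the definition of $\mathcal A_{i,b}$, and (b) is Theorem \ref{thm_anti}. Summing over $b,b-1,\ldots$ gives $\PP(X\in\mathcal T_n,L\le b)\le Ce^b/\sqrt n$. Moreover, $\E e^{-L}\le\sum_i\alpha_i=1$, so $\PP(L\le b)\le e^b$. Consequently,
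\begin{align}
\PP(L\le b)\le\frac{Ce^b}{\sqrt n}+\min\left\{e^b,\frac Cn\right\}.
\end{align}
The integral of the right side over $b\le\frac12\ln n$ is at most $C+C(1+\ln n)/n$. The integral of the left side is $\E\max\{\frac12\ln n-L,0\}$.
\end{proof}

For the upper bound, we use classes that are small balls. The divergence between a uniform distribution on a ball and its Gaussian model is familiar from quantization theory \cite{zamir}.

\begin{lemma}
\label{lem_upper}
For every $n$,
\begin{align}
r_n\le b_n:=\frac n2\ln\frac{2e}{n+2}+\ln\Gamma\left(\frac n2+1\right).
\end{align}
\end{lemma}
\begin{proof}
Let $B$ be a Euclidean ball with center $x$, radius $\rho$ and volume $|B|$. Let $g_B$ be the Gaussian density with mean $x$ and covariance $\rho^2/(n+2)$ times the identity. These are the moments of the uniform distribution on $B$, whose divergence from $g_B$ is therefore $b_n$. Let $p_B$ be the density of $X$ given $X\in B$. We have
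\begin{align}
D(p_B\|g_B)=\int_Bp_B\ln(|B|p_B)-\int_Bp_B\ln(|B|g_B).
\end{align}
Let $x$ be a Lebesgue point of both $f_n$ and $f_n\ln f_n$, with $f_n(x)>0$, and let $\rho\to0$. The first integral tends to zero. The total variation distance between $p_B$ and the uniform density also tends to zero, and $\ln(|B|g_B)$ is bounded on $B$ uniformly in $\rho$. Hence $D(p_B\|g_B)\to b_n$.

Fix $\epsilon>0$. By the Vitali covering theorem, finitely many disjoint balls with $D(p_B\|g_B)\le b_n+\epsilon$ cover all but a set $\mathcal R$ of arbitrarily small probability $\alpha_0$. Use these balls and $\mathcal R$ as hard classes, and use the standard Gaussian density $\gamma_n$ as the model for $\mathcal R$. This gives
\begin{align}
r\le b_n+\epsilon+\int_{\mathcal R}f_n\ln\frac{f_n}{\gamma_n}-\alpha_0\ln\alpha_0.
\end{align}
The last two terms vanish as $\alpha_0\to0$, because $\ln(f_n/\gamma_n)$ is integrable under $f_n$.
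\end{proof}

\begin{theorem}
\label{thm_main}
Let $f$ be a density on $\R$ with finite variance and finite differential entropy. If $f$ is Gaussian, then $r_n=0$. Otherwise, there is a constant $C$, depending only on $f$, such that for all $n$,
\begin{align}
\left|r_n-\tfrac12\ln n\right|\le C.
\end{align}
\end{theorem}
\begin{proof}
For a Gaussian source, one class gives $r=0$. Otherwise, combine Lemmas \ref{lem_lower} and \ref{lem_upper} with Stirling's formula, which gives $b_n=\frac12\ln(\pi n)-1+o(1)$.
\end{proof}

\begin{remark}
By Eq. \ref{eq_r}, the estimated model $\widehat P=\sum_i\alpha_ig_i$ satisfies $D(f_n\|\widehat P)\le r$. For a nearly optimal block classification, this divergence is thus at most $(\ln n)/(2n)+O(1/n)$ per sample, whereas the bound in \cite{ma10} is a constant. Our lower bound concerns $r$, and we claim no matching lower bound on $D(f_n\|\widehat P)$.
\end{remark}

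Lemma \ref{lem_lower} also has a consequence for channel simulation. Unlike the converse in \cite{flamich}, it is restricted to Gaussian posteriors, but it allows arbitrary memory and is uniform over the channels.

\begin{corollary}
Let $f$ be non-Gaussian. Let $\Omega$ be common randomness independent of $X$, let $K$ be a discrete message, and let the output $U$ be a function of $(K,\Omega)$. Suppose that, given $U$, the block $X$ almost surely has a Gaussian density. Then
\begin{align}
H(K|\Omega)\ge I(X;U)+\tfrac12\ln n-C,
\end{align}
where $C$ depends only on $f$.
\end{corollary}
\begin{proof}
We may assume that $H(K|\Omega)<\infty$. Then $I(X;U)\le I(X;K|\Omega)<\infty$. Given $\Omega$, the density of $X$ is still $f_n$. Apply Lemma \ref{lem_lower} with $\alpha_i=\PP(K=i|\Omega)$, and with $g_i$ the conditional density of $X$ given $U$, taken at the value $U(i,\Omega)$. Averaging over $\Omega$ gives $\E L=H(K|\Omega)-I(X;U)$.
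\end{proof}

\section{Number of Classes for Mixture Sources}
\label{sec_number}

Lemma \ref{lem_upper} gives no bound on $J$. We now return to the sources of \cite{ma10}. Let $f=\sum_l\alpha_l^\ast f_l^\ast$ be a finite mixture of Gaussian densities that is not itself Gaussian. Let $Z_j$ be the component that emits $X_j$, and put $I_0=I(X_1;Z_1)$.

The first part of the next theorem is essentially the achievability result of \cite{sriramu}, applied to the channel from $X_j$ to $Z_j$. We give a short proof that also bounds $J$, using the Poisson functional representation of Li and El Gamal \cite{li}. Posterior sampling of mixture labels is also used for lossy coding in \cite{wang}. In this section, constants may depend on $R$.

\begin{theorem}
\label{thm_number}
Let $f$ be a finite Gaussian mixture as above.

1) If $R>I_0$, then $r_n(e^{nR})=\frac12\ln n+O(1)$.

2) If all components have the same variance $\sigma^2$, and $0\le R<I_0$, then there is $c>0$ with $r_n(e^{nR})\ge cn$ for all $n$.
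\end{theorem}
\begin{proof}
1) By Theorem \ref{thm_main}, only the upper bound is needed, and we may take $n$ large. For a word $z$ of $n$ component indices, put
\begin{align}
\phi_z(x)=\prod_jf_{z_j}^\ast(x_j),\qquad\imath(x,z)=\ln\frac{\phi_z(x)}{f_n(x)}.
\end{align}
Draw a codebook independently of $X$. It consists of i.i.d. words $z^1,z^2,\ldots$ with the law of $(Z_1,\ldots,Z_n)$, and the arrival times $\tau_1<\tau_2<\cdots$ of an independent unit rate Poisson process. Let $k^\ast$ minimize $\tau_ke^{-\imath(X,z^k)}$, and let $\xi$ be the minimum.

Given $X$, the points $(\tau_ke^{-\imath(X,z^k)},z^k)$ form a Poisson process. Its intensity is Lebesgue measure times the posterior law of the word. Thus $(X,z^{k^\ast})$ has the law of $(X,(Z_j))$, and $\xi$ is an independent unit exponential variable. In particular, $\imath^\ast=\imath(X,z^{k^\ast})$ is a sum of $n$ i.i.d. variables with mean $I_0$ and finite moments of all orders, and $\ln\tau_{k^\ast}=\imath^\ast+\ln\xi$.

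Let $J_0=\lfloor e^{nR}\rfloor-1$. Assign $X$ to class $k^\ast$ if $k^\ast\le J_0$, and to class $0$ otherwise. Give class $0$ the model $\gamma_n$ and the weight $1$. Give class $k\ge1$ the model $\phi_{z^k}$ and the weight $w(\tau_k)$, where
\begin{align}
w(\tau)=\frac{1}{\tau\sqrt{2\pi n}}\exp\left(-\frac{(\ln\tau-nI_0)^2}{2n}\right).
\end{align}
Since $\int_0^\infty w=1$, the total weight has mean at most $2$. By Jensen's inequality, normalizing the weights adds at most $\ln2$ to the average cost.

If $k^\ast\le J_0$, the cost before normalization is $-\imath^\ast-\ln w(\tau_{k^\ast})$, which equals
\begin{align}
\ln\xi+\tfrac12\ln(2\pi n)+\frac{(\imath^\ast+\ln\xi-nI_0)^2}{2n}.
\end{align}
The mean of its absolute value is at most $\frac12\ln n+O(1)$.

If $k^\ast>J_0$, the cost is $\ln(f_n(X)/\gamma_n(X))$, which has second moment $O(n^2)$. Also,
\begin{align}
\PP(k^\ast>J_0)&\le\PP(\tau_{J_0}\le J_0/2)+\PP(\tau_{k^\ast}>J_0/2)\notag\\
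&\le4/J_0+O(n^{-2}).
\end{align}
Here we used Chebyshev's inequality for the first term, and $\E(\ln\tau_{k^\ast}-nI_0)^4=O(n^2)$ for the second. By the Cauchy--Schwarz inequality, class $0$ contributes $O(1)$. Some codebook is at least as good as the average, which proves 1).

2) Consider a classification with at most $e^{nR}$ classes. Factor each $g_i$ into the conditional Gaussian densities $g_{ij}(x_j|x_1,\ldots,x_{j-1})$, with variances $s_{ij}^2$. Then $\prod_js_{ij}^2=\det\Sigma_i$ and $s_{ij}^2\le(\Sigma_i)_{jj}$. Let $s=s_{Kj}$ for an independent uniform index $j$, so that $\E s^2\le\operatorname{Var}X_1$. Since $H(f)=I_0+\frac12\ln(2\pi e\sigma^2)$, Eq. \ref{eq_r} gives
\begin{align}
0\le r=H(K)+n\E\ln(s/\sigma)-nI_0.
\end{align}
Put $\epsilon=(I_0-R)/2$. Because $H(K)\le nR$,
\begin{align}
2\epsilon\le\E\ln(s/\sigma)\le\epsilon+\E\left[(s/\sigma)1_{s>e^\epsilon\sigma}\right].
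\end{align}
The Cauchy--Schwarz inequality yields $\PP(s>e^\epsilon\sigma)\ge\theta$, where $\theta=\epsilon^2\sigma^2/\operatorname{Var}X_1$.

Define the density
\begin{align}
q(x)=\frac1n\sum_{j=1}^n\E\,g_{Kj}(x|X_1,\ldots,X_{j-1}).
\end{align}
Eq. \ref{eq_classes}, the chain rule and the joint convexity of divergence give $r\ge nD(f\|q)$. For a given variance, a Gaussian law has the least mass outside $[-a,a]$ when it is centered. So, with $\eta$ standard Gaussian,
\begin{align}
\int_{|x|>a}q\ge\theta\,\PP(e^\epsilon\sigma|\eta|>a).
\end{align}
All components of $f$ have variance $\sigma^2$. Hence the right side is at least $2\PP(|X_1|>a)$ for some large $a$ depending only on $f$ and $R$. Pinsker's inequality gives $D(f\|q)\ge2\PP(|X_1|>a)^2$, which proves 2).
\end{proof}

\begin{remark}
Using the posterior probabilities of the words as memberships gives $r=nH(Z_1|X_1)$. For fixed $n$, this tends to zero as the components move apart. The constant in the lower bound of Theorem \ref{thm_main} must therefore depend on the source, although the coefficient of $\ln n$ does not.
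\end{remark}

\section{Conclusion}
\label{sec_conc}

We have determined, up to a bounded term, the redundancy of data compression based classification of blocks from a scalar i.i.d. source with a density, finite variance and finite differential entropy. It is zero for Gaussian sources and $\frac12\ln n+O(1)$ for all others. For finite Gaussian mixtures with equal variances, the redundancy changes from linear to logarithmic as the exponential growth rate of the number of classes crosses $I(X_1;Z_1)$. We have not identified the bounded term, or the critical rate for unequal variances.

\end{document}
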